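# Representing convex nonparametric least squares with fewer hyperplanes

Claude

*Autonomous unpublished manuscript*

**Summary** The representation theorem of Kuosmanen (2008) shows that the least-squares problem over monotonic concave functions of $m$ regressors is solved by a lower envelope of $n$ hyperplanes, one for each observation. We reduce this number in two ways. First, we determine its exact worst-case value for every $n$ and $m$. It equals $\lfloor (2n+1)/3\rfloor$ for two regressors and $n-\Theta(n^{1/\lceil m/2\rceil})$ for fixed $m\ge3$. Second, we show that noise makes the fit much simpler than in the worst case. Suppose that there are two regressors with a density bounded above and away from zero on a rectangle, that the regression function is strongly concave, and that the errors are Gaussian. Then for every $A>0$ there is $c>0$ such that, in expectation, $O(n^{1-c})$ hyperplanes reproduce all fitted values to within $n^{-A}$. Without noise, and for $A>12$, at least $n/3$ are needed with high probability.

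**Keywords:** *Concavity*, *Matchings*, *Nonparametric regression*, *Piece-wise linear functions*, *Stein's identity*, *Upper bound theorem*.

## 1. INTRODUCTION

Shape restrictions allow production and utility functions to be estimated without a functional form or a bandwidth. The least-squares version of this idea, Convex Nonparametric Least Squares (CNLS), originates with Hildreth (1954). Its use with several regressors rests on the representation theorem of Kuosmanen (2008), which employs the inequalities of Afriat (1967) to replace the unknown function by $n$ hyperplanes.

Subsequent work has concentrated on accuracy and computation. Consistency was proved by Seijo and Sen (2011), and the risk has been analysed by Kur et al. (2024) and Cheng and Zhang (2026). Lee et al. (2013) and Senapati and Blanchet (2026) discard many of the Afriat inequalities but keep one hyperplane per observation. Hannah and Dunson (2013) and Balázs et al. (2015) obtain few hyperplanes by changing the estimator.

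For CNLS itself, simplicity of the fitted function has been largely an empirical finding. With 100 observations and two regressors, the simulations of Kuosmanen (2008) produce on average between 17 and 38 distinct hyperplanes. With a single regressor the phenomenon is understood (Meyer and Woodroofe, 2000; Groeneboom et al., 2001). With several regressors, we know of no published answer to two questions:

(1) How many hyperplanes can an exact representation require?

(2) Does noise reduce this number to a vanishing fraction of $n$?

This paper settles the first question for all $n$ and $m$. It answers the second with a polynomial saving for two regressors, under a random design, strong concavity and Gaussian errors. In this second result the fitted values are reproduced up to a prescribed negative power of $n$.

Section 2 gives the exact representation theorem, Section 3 treats noisy data, and Section 4 concludes. The proofs are collected in Appendices A and B.

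## 2. THE SHARP REPRESENTATION THEOREM

Let $F_2$ be the set of monotonic increasing concave functions on $\mathbb R^m$. Given data $(\mathbf X,\mathbf y)=(x_i,y_i)_{i\le n}$, the CNLS problem is

$$s_f^2=\min_{f\in F_2}\sum_{i=1}^n (y_i-f(x_i))^2. \tag{2.1}$$

The attainable vectors $(f(x_i))_{i\le n}$ form a polyhedral cone. Hence all solutions have the same fitted values $\hat y_i$ and residuals $\hat\varepsilon_i=y_i-\hat y_i$. Define

$$G^{(k)}=\Big\{g: g(x)=\min_{l\le k}(\alpha_l+\beta_l'x),\ \beta_l\ge0\Big\}\subset F_2. \tag{2.2}$$

Theorem 2.1 of Kuosmanen (2008) amounts to the statement that $F_2$ can be replaced by $G^{(n)}$ in (2.1). To describe the smallest index that can take the place of $n$, put

$$\mu(s)=\binom{s+\lceil m/2\rceil}{s}+\binom{s+\lfloor m/2\rfloor}{s}-1,\qquad
k(n,m)=n-\min\{s\ge0: s+\mu(s)\ge n\}. \tag{2.3}$$

**THEOREM 2.1.** *Let $n,m\ge1$. For arbitrary real data, problem (2.1) has a solution in $G^{(k(n,m))}$. There are data for which it has no solution in $G^{(k)}$ with $k<k(n,m)$.*

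In particular, $k(n,1)=\lceil n/2\rceil$ and $k(n,2)=\lfloor(2n+1)/3\rfloor$. For fixed $m\ge3$, the saving $n-k(n,m)$ has order $n^{1/\lceil m/2\rceil}$.

The proof is constructive. Call a hyperplane $\alpha+\beta'x$ *admissible* if $\beta\ge0$ and $\alpha+\beta'x_i\ge\hat y_i$ for all $i$, and say that it *touches* $i$ if equality holds there. Join two observations when one admissible hyperplane touches both, which can be tested by linear programming. A maximum matching in this graph gives the representor.

The analysis adapts the theorem of Klee (1964) on separating sets in polytope graphs, and its extremal construction, to the unbounded polyhedra that monotonicity creates. Related matching bounds for planar graphs are due to Nishizeki and Baybars (1979).

An elementary observation gives a complementary bound that depends on the data.

**PROPOSITION 2.1.** *For each $i$ with $\hat\varepsilon_i\le0$, choose any admissible hyperplane touching $i$. The lower envelope of these hyperplanes solves (2.1).*

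## 3. A SUBLINEAR REPRESENTOR FOR NOISY DATA

Now let $m=2$ and $y_i=f_0(x_i)+\varepsilon_i$, and assume the following.

**(A1)** The $x_i$ are independent, with a common density on a rectangle that is bounded above and away from zero.

**(A2)** $f_0\in F_2$, and $f_0+\mu_0|x|^2$ is concave on the rectangle for some $\mu_0>0$.

**(A3)** The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables with fixed $\sigma>0$, independent of $\mathbf X$.

Let $k_A$ be the least $k$ for which some $g\in G^{(k)}$ satisfies

$$\max_{i\le n}|g(x_i)-\hat y_i|\le n^{-A}. \tag{3.1}$$

The residual norm of such a $g$ is at most $s_f+n^{1/2-A}$.

**THEOREM 3.1.** *Let $m=2$ and assume (A1)–(A3). For every $A>0$ there are $c,C>0$, depending on $A$ and the model, such that $\mathbb E k_A\le Cn^{1-c}$ for all $n$.*

Approximation theory alone does not give this result. Approximating a bivariate concave function uniformly by $k$ planes leaves, in general, an error of order $1/k$ (Dudley, 1974). Indeed, the noise is indispensable.

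**PROPOSITION 3.1.** *Assume (A1) and (A2), and let $\sigma=0$ and $A>12$. Then $k_A\ge n/3$ with probability tending to one.*

To prove Theorem 3.1 we examine the fit near a given point on about $\log n$ scales. At a typical scale, a shift of the errors of bounded Euclidean length makes the fit exactly affine near the point, and such a shift costs only a constant factor in probability. The difficulty is that the shift must be adapted to the local shape of the fit, which the shift could itself alter. We use the identity of Stein (1981) to show that this shape is usually stable.

Stein's identity was applied to shape-restricted regression by Meyer and Woodroofe (2000). The use of Gaussian shifts on many scales is inspired by work on random-field models (Aizenman and Wehr, 1990; Chatterjee, 2018).

## 4. CONCLUSIONS AND DISCUSSION

Theorem 2.1 gives the best possible number of hyperplanes in the representation theorem. Theorem 3.1 shows that, for two regressors and under (A1)–(A3), the ordinary CNLS fit is far simpler than this worst case at any fixed polynomial precision. Both representors are obtained after the CNLS problem has been solved, so they simplify the fitted function rather than its computation.

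We have not proved Theorem 3.1 with zero tolerance in (3.1), and our exponent $c$ is small. Removing the tolerance, finding the true exponent, and treating three or more regressors remain open.

## APPENDIX A: PROOFS OF THEOREM 2.1 AND THE PROPOSITIONS

We use two classical results.

- *Upper bound theorem* (McMullen, 1970). For $s\ge1$, an $(m+1)$-polytope with at most $s+m+1$ facets has at most $\mu(s)+1$ vertices. The dual of a cyclic polytope is simple and attains this bound.
- *Tutte–Berge formula* (Berge, 1958). A maximum matching of a graph $G$ misses exactly $\max_S\{o(G-S)-|S|\}$ vertices, where $o$ counts components of odd order.

**Proof of Theorem 2.1:** There is a solution in $G^{(k)}$ if and only if $k$ admissible hyperplanes touch all observations. Let $V_i$ be the set of $\beta\ge0$ at which $i$ maximizes $\hat y_l-\beta'x_l$ over $l$. These sets are closed and cover $\mathbb R^m_+$. They are non-empty because a solution of (2.1) has a supergradient at each $x_i$. In the graph $G$ of Section 2, $i$ and $j$ are adjacent exactly when $V_i\cap V_j\ne\emptyset$.

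*Claim: $G-S$ has at most $\mu(|S|)$ components.* For $S=\emptyset$ this holds because $\mathbb R^m_+$ is connected. For $S\neq\emptyset$ and $i\notin S$, put

$$O_i=\Big\{\beta\ge0:\hat y_i-\beta'x_i\ge\max_{l\in S}(\hat y_l-\beta'x_l)\Big\}.$$

This set is convex, contains $V_i$, and is covered by the $V_l$ with $l\notin S$. By connectedness, if $O_i$ meets $O_j$, then $i$ and $j$ lie in the same component of $G-S$.

Write $\lambda_i(\alpha,\beta,t)=\alpha+\beta'x_i-t\hat y_i$ and consider

$$C_S=\{(\alpha,\beta,t):\beta\ge0,\ t\ge0,\ \lambda_l\ge0\text{ for } l\in S\}.$$

This is a pointed cone over an $(m+1)$-polytope with at most $|S|+m+1$ facets. It therefore has at most $\mu(|S|)$ extreme rays other than $e=(1,0,0)$.

For $i\notin S$, the cone contains a point with $t=1$ and $\lambda_i=0$. Decomposing that point into extreme rays, we find a ray on which either $\lambda_i<0$, or $\lambda_i=0$ and $t>0$. This ray is not $e$, and we assign it to $i$.

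Suppose that $i$ and $j$ receive the same ray. Then $C_S$ contains a point with $t>0$ and $\lambda_i,\lambda_j\le0$. Indeed, if $t=0$ on the ray, both inequalities are strict there and we may perturb within $C_S$. Scaling to $t=1$ gives a slope in $O_i\cap O_j$. The claim follows.

*Upper bound.* Let $s=n-k(n,m)$. Use one hyperplane for each edge of a maximum matching and one for each missed vertex. For some $S$, the total is $(n+o(G-S)-|S|)/2$. If $|S|\ge s$, this is at most $n-s$, because $o(G-S)\le n-|S|$. If $|S|<s$, then, as $\mu(u)-u$ is non-decreasing and $s$ is minimal,

$$o(G-S)-|S|\le\mu(s-1)-(s-1)\le n-2s+1.$$

The total is an integer, so it is again at most $n-s$.

*Sharpness.* The case $n=1$ is trivial. Otherwise $1\le s<n$ and $n-s\le\mu(s)$. Take a simple $(m+1)$-polytope with $s+m+1$ facets and $\mu(s)+1$ vertices. Keep one vertex $e$ and cut off $n-s$ others by pairwise disjoint shallow cuts.

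In the cone over the resulting polytope, choose linear coordinates in which $e=(1,0,0)$ and the facets through $e$ are given by $\beta\ge0$ and $t\ge0$. The other $n$ facet inequalities are strict at $e$. They can thus be written as $\alpha+\beta'x_i-ty_i\ge0$, and this defines the data.

Each of these facets contains a point with $t=1$, so $\hat{\mathbf y}=\mathbf y$. No admissible hyperplane touches two of the observations that come from the cuts. Hence $n-s$ hyperplanes are needed. □

**Proof of Proposition 2.1:** The residuals sum to zero, so the family is non-empty. Its envelope $g\in F_2$ satisfies $g(x_i)\ge\hat y_i$, with equality when $\hat\varepsilon_i\le0$. The projection inequality $\sum_i\hat\varepsilon_i(g(x_i)-\hat y_i)\le0$ forces equality for the remaining $i$. □

**Proof of Proposition 3.1:** With probability $1-O(1/n)$, all triangles formed by design points have area at least $n^{-4}$. Suppose that a plane is within $n^{-A}$ of $f_0$ at four design points. The plane $\ell$ that interpolates $f_0$ at the first three then satisfies $|f_0-\ell|\le Cn^{4-A}$ at the fourth. By strong concavity, this inequality defines a set of area $O(n^{(4-A)/2})$. A union bound over $n^4$ quadruples shows that, with probability tending to one, each plane serves at most three points. □

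## APPENDIX B: PROOF OF THEOREM 3.1

### B.1. Preliminaries

After rescaling and a change of sign, the rectangle is $[0,1]^2$, the functions are convex and non-increasing, and $y=\theta_0+\xi$ with $\xi$ standard normal. Let $\mathcal K$ be the cone of attainable vectors and $\hat\theta=\hat\theta(y)$ the projection of $y$ on it. An *interpolant* of $\theta\in\mathcal K$ is any convex non-increasing $f$ with $f(x_i)=\theta_i$.

Constants $c,C$ depend only on the model. We shall choose large numbers $B,K$ and small numbers $\eta,\gamma$, in this order, and finally take $n$ large.

With probability at least $1-1/n$, every convex subset of the square with area $a\ge(\log n)^2/n$ contains between $cna$ and $Cna$ design points. For ellipses this is the relative Vapnik–Chervonenkis inequality, and John's theorem extends it to convex sets. We fix such a design and put

$$h=n^{-1/80},\qquad\mathcal N=\{\theta\in\mathcal K:\|\theta-\theta_0\|\le n^{19/40}\},\qquad
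\mathcal G=\{\|\hat\theta-\theta_0\|\le n^{19/40}-2\}.$$

**LEMMA B.1.** *We have $\Pr(\mathcal G^c)\le\exp(-n^c)$. Every interpolant of a vector in $\mathcal N$ satisfies $|f-f_0|\le Ch$ at points of the square at distance at least $Ch$ from its boundary.*

**Proof:** Let $\theta\in\mathcal K$ and $r=n^{-1/9}$. Each corner square of side $r$ contains a design point with $|\theta_i|\le M:=C\|\theta\|/(r\sqrt n)$. By monotonicity, $|f|\le M$ on $[r,1-r]^2$.

Divide the unit square into $k^2$ cells, where $k=\lceil n^{1/3}\rceil$. Along each diagonal, the oscillations of $f$ on the cells inside $[r,1-r]^2$ sum to at most $2M$. So $\theta$ is within distance $CM\sqrt{n/k}\le Cn^{-1/18}\|\theta\|$ of the space of vectors that are constant on each of these cells. That space has dimension at most $Cn^{8/9}$.

Hence, outside an event of probability $\exp(-n^c)$, we have $\|\xi\|\le2\sqrt n$ and $|\langle\xi,\theta\rangle|\le Cn^{4/9}\|\theta\|$ for all $\theta\in\mathcal K$. Then

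$$\|\hat\theta-\theta_0\|^2\le\langle\xi,\hat\theta-\theta_0\rangle\le Cn^{17/18},$$

which proves the first assertion.

For $\theta\in\mathcal N$, every disc of radius $h$ in the square contains a design point where $|f-f_0|\le Ch$. Surrounding $x$ by three such points gives $f(x)\le f_0(x)+Ch$, since $f_0$ is Lipschitz on the square. For one such point $x'$ near $x$, the inequality $f(x)\ge2f(x')-f(2x'-x)$ gives the lower bound. □

### B.2. Local curvature and shape

Fix a point of the square at distance at least $n^{-1/500}$ from the boundary, and take it as the origin. All estimates are uniform in this point. For convex $f$ let

$$\delta(v)=f(v)+f(-v)-2f(0).$$

This function is even and convex, and $\delta(sv)\le s\delta(v)$ for $0\le s\le1$.

Let $E$ be a centred ellipse and $0<r\le1$. In coordinates in which $E$ is the unit disc, form four clusters of design points. The inner cluster consists of the points in $rE$. The three outer clusters consist of those in the unit discs about the vertices of a centred equilateral triangle of circumradius 100.

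Any choice of one point $z_l$ from each cluster gives $z_0=\sum_{l=1}^3\lambda_lz_l$ with barycentric coordinates $\lambda_l\ge1/4$, and the outer triangle contains $E$. Define the vector $\mathcal J_{E,r}$ by letting $\langle\mathcal J_{E,r},f\rangle$ be the average of $\sum\lambda_lf(z_l)-f(z_0)$ over all such choices. For convex $f$,

$$\tfrac18\max_E\delta\le\langle\mathcal J_{E,r},f\rangle\le\max_{101E}\delta. \tag{B.1}$$

For the left inequality subtract a tangent plane at $z_0$, and for the right one a tangent plane at the origin.

We have $\|\mathcal J_{E,r}\|_1=2$, and the entries on a cluster $I$ are at most $1/|I|$ in absolute value. With the other points fixed, $\lambda_l$ is the reciprocal of an affine function of $z_l$, so its level sets in the disc are convex. Writing $\xi(S)=\sum_{x_i\in S}\xi_i$ and integrating over level sets gives

$$|\langle\xi,\mathcal J_{E,r}\rangle|\le\frac{4}{\min|I|}\ \sup_{S\subset101E\text{ convex}}|\xi(S)|. \tag{B.2}$$

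Let $d(E,E')$ be the logarithm of the least $\lambda$ with $E\subset\lambda E'$ and $E'\subset\lambda E$. Let $\mathcal A_0$ be a maximal 1-separated family of centred ellipses with area $n^{-99/100}$ and diameter at most $n^{-1/400}$. For a large constant $\Lambda$, put

$$\mathcal A_j=\Lambda^{-j}\mathcal A_0,\qquad N_j=\Lambda^{-2j}n^{1/100}.$$

We use the levels $1\le j\le2J$, where $J$ is maximal subject to $N_{2J}\ge n^{1/200}$. Thus $J\asymp\log n$. Every centred ellipse of area $N_j/n$ and diameter at most $n^{-1/200}$ is within distance 1 of $\mathcal A_j$.

Centred ellipses of a given area form a hyperbolic plane. Hence $|\mathcal A_j|\le n^C$, and a ball of radius $R$ contains at most $Ce^{CR}$ members of $\mathcal A_j$. Fix an absolute constant $p\ge2$ such that, for all $E$,

$$\sum_{E'\in\mathcal A_j}(1+d(E,E'))^2e^{-(p-1)d(E,E')}\le C. \tag{B.3}$$

Put $\tau=e^{-BJ}$, $\delta_\tau(v)=\delta(v)+2\tau|v|^2$ and $\kappa=808$. For $E\in\mathcal A_j$ define

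$$u_E=8\sqrt{N_j}\,\mathcal J_{E,1},\qquad D_E(\theta)=\big\langle u_E,\theta+\tau(|x_i|^2)_i\big\rangle.$$

Then $\|u_E\|\le C$. By (B.1), every interpolant of $\theta\in\mathcal K$ satisfies

$$\tau/n\le\sqrt{N_j}\max_E\delta_\tau\le D_E(\theta)\le\sqrt{N_j}\max_{\kappa E}\delta_\tau. \tag{B.4}$$

Let $H_j=\min_{E\in\mathcal A_j}D_E$, attained at $E_j$ (with a fixed rule for ties). We also need a smooth version of this minimum and the associated probability weights:

$$a_j=\Big(\sum_{E\in\mathcal A_j}D_E^{-p}\Big)^{-1/p},\qquad\pi_E=(a_j/D_E)^p,\qquad a_0=n.$$

**LEMMA B.2.** *Let $\theta\in\mathcal N$ and $E\in\mathcal A_j$, and suppose that $D_E\le2t$ and $H_j\ge t/2$. Then, with constants independent of $\Lambda$,*

$$\{\sqrt{N_j}\,\delta_\tau\le t\}\subset C_1E,\qquad D_{E'}\ge ct\,e^{d(E,E')}\quad\text{for all }E'\in\mathcal A_j.$$

**Proof:** Lemma B.1, applied on a nearly round ellipse, gives $H_j\le Ch\sqrt{N_j}$. Near the origin it also gives $\delta_\tau(v)\ge c|v|^2-Ch$, by strong convexity of $f_0$. So $E$ has diameter at most $C\sqrt h=o(n^{-1/200})$.

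Normalize $E$ to the unit disc and take $C_1=(16e\kappa)^2$. Suppose that $\sqrt{N_j}\delta_\tau(v)\le t$ for some $v$ with $|v|=C_1$. Then the convex set $\{\sqrt{N_j}\delta_\tau\le2t\}$ contains $E$ and $\pm v$, and hence an ellipse with semi-axes $C_1/2$ and $1/2$. That ellipse contains $8\kappa E'$ for some $E'\in\mathcal A_j$. By (B.4), $D_{E'}\le t/4$, a contradiction.

Therefore $\sqrt{N_j}\delta_\tau(v)>t|v|/C_1$ whenever $|v|\ge C_1$. Each $E'\in\mathcal A_j$ contains a vector of length $e^{d(E,E')}$, and $D_{E'}\ge t/2$ always. Both assertions follow. □

Put $\rho=2^{-p-7}$. By (B.4), $H_{j+1}\le\kappa\Lambda^{-2}H_j$. Apply Lemma B.2 with $E=E_j$ and $t=H_j$, and fix $\Lambda$ large. On $\mathcal N$ we obtain

$$cH_j\le a_j\le H_j\le1,\qquad\pi_E\le Ce^{-p\,d(E,E_j)},\qquad a_j\le\rho a_{j-1},\qquad H_{j+1}\le\rho H_j. \tag{B.5}$$

Also $E_{j+1}\subset C_1E_j$, because $\Lambda H_{j+1}\le H_j$. Hence

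$$d(E_j,E_{j+1})\le C. \tag{B.6}$$

### B.3. Local noise

From now on, these quantities are evaluated at $\hat\theta$ unless stated otherwise. For $E\in\mathcal A_j$ let

$$\nu_E=N_j^{-1/2}\sup_{S\subset4C_1E\text{ convex}}|\xi(S)|,\qquad
\Theta_E=\max_{E'\in\mathcal A_j}\{\nu_{E'}-2d(E,E')\},\qquad\vartheta_j=\sum_{E\in\mathcal A_j}\pi_E\Theta_E.$$

By (B.2), $|\langle\xi,u_E\rangle|\le C\nu_E$. The function $\Theta_E\ge\nu_E$ is 2-Lipschitz in $E$, so $|\vartheta_j-\Theta_{E_j}|\le C$ when $\hat\theta\in\mathcal N$.

**LEMMA B.3.** *We have $\mathbb E\max_{E\in\mathcal A_1}\nu_E\le C\sqrt J$. With probability at least $1-2/n$, the event $\mathcal G$ holds and $\sum_{j\le J}\vartheta_j\le C_2J$.*

**Proof:** We first bound $\mathbb E\nu_E$. Normalize $4C_1E$ to the unit disc. Its convex subsets have Hausdorff $\epsilon$-nets of cardinality $\exp(C\epsilon^{-1/2})$ (Dudley, 1974). Two convex sets at distance $\epsilon$ differ only within $\epsilon$ of their boundaries. Split each boundary into arcs whose length and turning are at most $\sqrt\epsilon$. This covers the difference by $C\epsilon^{-1/2}$ rectangles of area $C\epsilon^{3/2}$.

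For $\epsilon\ge N_j^{-3/5}$, the difference therefore contains at most $C\epsilon N_j$ design points. Chaining over dyadic $\epsilon$ gives

$$\mathbb E\nu_E\le C\sum_\epsilon\epsilon^{1/2}\epsilon^{-1/4}+CN_j^{-1/10}\sqrt{\log n}\le C.$$

Since $\nu_E$ is $C$-Lipschitz in $\xi$, Gaussian concentration gives the first assertion.

Now fix a sequence $E_j'\in\mathcal A_j$, $j\le J$, and let $\ell=\sum_{j\ge2} d(E'_{j-1},E'_j)$. The normalized indicator vectors at levels $j$ and $k$ have inner product at most $C\Lambda^{-|j-k|}$. So $\sum_j\nu_{E'_j}$ is $C\sqrt J$-Lipschitz, and its mean is at most $CJ$. It exceeds $(C+M)J+\ell$ with probability at most $\exp(-cM^2J-cM\ell)$. For a large constant $M$, these probabilities sum over all sequences to at most $1/n$.

Apply the resulting uniform bound to the maximizers $E_j'$ in the definition of $\Theta_{E_j}$. By (B.6), $\ell\le CJ+2\sum_j d(E_j,E_j')$. Hence $\sum_j\Theta_{E_j}\le CJ$. □

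### B.4. Weights and sensitivity

Let $b=\gamma B$, where $B\ge1$ and $b\le1/2$. Define

$$\Gamma_j=\log\frac{a_{j-1}}{a_j},\qquad\chi_j=\Gamma_j+\vartheta_j,\qquad
W_j=\exp\Big(-\gamma\sum_{k\le j}\chi_k\Big)=\Big(\frac{a_j}{n}\Big)^{\gamma}e^{-\gamma\sum_{k\le j}\vartheta_k}.$$

Write $\mathbb E'$ for the expectation restricted to $\{\hat\theta\in\mathcal N\}$, and put

$$Z=\sum_{j=1}^Je^{bj}\,\mathbb E'W_j,\qquad\bar Z=BZ+J^2.$$

Our goal is to show that $Z=O(J^2)$, which will force $a_J$ to be very small with high probability.

When $\hat\theta\in\mathcal N$, we have $\Gamma_j\ge1$ and $W_{j-1}-W_j\ge\frac\gamma2W_{j-1}(\chi_j\wedge\gamma^{-1})$. Summation by parts bounds both $\sum_j e^{bj}(W_{j-1}-W_j)$ and $\max_je^{bj}W_j$ by $2+2b\sum_j e^{bj}W_j$. For large $n$, therefore,

$$\sum_{j\le J}e^{bj}\,\mathbb E'\big[W_{j-1}(\chi_j\wedge\gamma^{-1})\big]\le4\bar Z,\qquad
\mathbb E'\max_{j\le J}e^{bj}W_j\le2\gamma\bar Z. \tag{B.7}$$

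The Jacobian $P$ of $y\mapsto\hat\theta(y)$ is almost everywhere an orthogonal projector, since $\mathcal K$ is polyhedral. We measure the sensitivity of level $j$ by

$$Q_j=\sum_{E\in\mathcal A_j}Q_E,\qquad Q_E=a_j\pi_E\|Pu_E\|^2/D_E^2,\qquad Q_0=0.$$

For a constant $T\ge1$, set

$$T_j=T+\sum_{1\le k\le j}2^{k-j}\vartheta_k,\qquad V_j=W_j/T_j,\qquad U_j=V_{j-1}e^{-\gamma\Gamma_j},\qquad q_j=\mathbb E'[U_jQ_j].$$

Note that $V_j\le2U_j\le2V_{j-1}$ when $\hat\theta\in\mathcal N$.

**LEMMA B.4.** *For a suitable constant $T$ and all small $\gamma$, we have $\sum_{j\le J}e^{bj}q_j\le C\bar Z$.*

**Proof:** Direct differentiation with respect to $\theta$ gives

$$\nabla\log a_j=\sum_E\pi_E\,u_E/D_E,\qquad-\nabla^2a_j=(p+1)a_j\operatorname{Cov}_\pi(u_E/D_E).$$

Let $S_j=a_j\sum_E\pi_E\|P(u_E/D_E-\nabla\log a_j)\|^2$ and $\Delta_j=a_j\|P\nabla\Gamma_j\|^2$. Then, on $\mathcal N$,

$$Q_j=S_j+a_j\|P\nabla\log a_j\|^2\le S_j+2\Delta_j+2\rho Q_{j-1}. \tag{B.8}$$

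Consider

$$G_j=a_j\,\varphi(a_{j-1}/a_j),\qquad\varphi(x)=1+\frac{1-(1+x)^{-\gamma}}{\gamma}.$$

As a function of $(a_j,a_{j-1})$, $G_j$ is concave. Its two partial derivatives lie in $[1,\varphi]$ and $[0,a_j/a_{j-1}]$, respectively. So $G_j$ is concave on $\mathcal K$. For $x\ge1$ we have $-x^2\varphi''(x)\ge x^{-\gamma}/8$. It follows that, on $\mathcal N$,

$$\operatorname{tr}(-P\nabla^2G_j)\ge S_j+\tfrac18e^{-\gamma\Gamma_j}\Delta_j,\qquad\varphi\le3(\Gamma_j\wedge\gamma^{-1}). \tag{B.9}$$

Stein's identity, $\mathbb E\langle\xi,F\rangle=\mathbb E\operatorname{div}F$, applied to the locally Lipschitz field $F=V_{j-1}\nabla G_j(\hat\theta)$, gives

$$\mathbb E\big[V_{j-1}\operatorname{tr}(-P\nabla^2G_j)\big]=\mathbb E\big[V_{j-1}\langle\nabla_\xi\log V_{j-1}-\xi,\nabla G_j\rangle\big]. \tag{B.10}$$

Since $D_E\ge\tau/n$, the integrands are bounded by polynomials in $n$ and $\|\xi\|$. By Lemma B.1, replacing $\mathbb E$ by $\mathbb E'$ causes an error smaller than every power of $n$. We bound the right side in three parts.

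*The term in $\xi$.* For $j\ge2$ and $E\in\mathcal A_j$,

$$\nu_E\le\Lambda\nu_{\Lambda E}\le\Lambda\big(\Theta_{E_{j-1}}+2d(\Lambda E,E_{j-1})\big).$$

With (B.5) and (B.6), this gives $|\langle\xi,\nabla G_j\rangle|\le C\varphi\,T_{j-1}$. The contribution is at most $C\mathbb E'[W_{j-1}\varphi]$. For $j=1$ it is at most $C\sqrt J/\gamma\le J$, by Lemma B.3.

Next, $\nabla_\xi\log V_{j-1}$ is a linear combination of $P\nabla\log a_{j-1}$ and the vectors

$$\nabla_\xi\vartheta_k=\sum_{E\in\mathcal A_k}\pi_E\nabla_\xi\Theta_E+P\sum_{E\in\mathcal A_k}\Theta_E\nabla\pi_E,\qquad k<j.$$

Its coefficients are at most $\epsilon=\gamma+1/T$ in absolute value.

*The terms without $P$.* The entries of $\nabla_\xi\Theta_E$ are bounded by $N_k^{-1/2}$, and $\|\nabla G_j\|_1\le C\varphi\sqrt{N_j}$. Summing over $k$ gives a further contribution of at most $C\mathbb E'[W_{j-1}\varphi]$.

*The terms with $P$.* We have $\nabla\pi_E=-p\pi_E(u_E/D_E-\nabla\log a_k)$, and $\operatorname{Var}_\pi\Theta_E\le C$ by (B.3) and (B.5). By the Cauchy–Schwarz inequality, these vectors have norm at most $C\sqrt{Q_k/a_k}$ at level $k$. Moreover,

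$$\|P\nabla G_j\|\le\varphi\sqrt{a_jQ_j}+\sqrt{a_{j-1}Q_{j-1}}\le C\sqrt{a_{j-1}}\Big(\sqrt{e^{-\gamma\Gamma_j}Q_j}+\sqrt{Q_{j-1}}\Big).$$

Now use $a_{j-1}/a_k\le\rho^{j-1-k}$, $V_{j-1}\le2^{j-k}U_k$ and $2xy\le x^2+y^2$. These terms contribute at most $C\epsilon\sum_{k\le j}4^{k-j}q_k$.

Combining the three bounds with (B.8)–(B.10), we obtain

$$q_j\le C\,\mathbb E'\big[W_{j-1}(\chi_j\wedge\gamma^{-1})\big]+4\rho q_{j-1}+C\epsilon\sum_{k\le j}4^{k-j}q_k,$$

apart from the negligible errors and a term $CJ$ when $j=1$. Multiply by $e^{bj}$ and sum, noting that $e^b\le2$. For small $\epsilon$ the last two terms are absorbed by the left side, and (B.7) completes the proof. □

### B.5. Stability

Call level $j\le J$ *regular* if $\mathcal G$ holds and $\chi_k\le K(1+j-k)$ for all $k\le j$. A given $k$ violates this condition for at most $\chi_k/K$ levels $j$. If $K\ge2B$, each of these has $e^{bj}W_j\le e^{bk}W_{k-1}e^{-\gamma\chi_k/2}$. Since $xe^{-\gamma x/2}\le x\wedge\gamma^{-1}$, (B.7) gives

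$$\sum_{j\le J}e^{bj}\,\mathbb E'[W_j;\ j\text{ not regular}]\le1+4\bar Z/K. \tag{B.11}$$

Call $\theta\in\mathcal N$ *$j$-close* to $\hat\theta$ if, for all $k\le j$ and $E\in\mathcal A_k$, with $i=1+j-k$,

$$\big|D_E(\theta)\wedge2^iH_k-D_E(\hat\theta)\wedge2^iH_k\big|\le2^{-i}H_k. \tag{B.12}$$

Here $H_k$ and $E_k$ are those of $\hat\theta$. Lemma B.2 then applies to $\theta$ with $E=E_k$ and $t=H_k$.

**LEMMA B.5.** *Let $\hat\theta(y)\in\mathcal N$ and $k\le j$. Suppose that $\hat\theta(y+w)$ is $j$-close to $\hat\theta(y)$ and $\|w\|_1\le M\sqrt{N_k}$. On passing from $y$ to $y+w$, the absolute changes in $\log a_l$ and $\vartheta_l$, summed over $l\le k$, are at most $C(1+M)$.*

**Proof:** For $E\in\mathcal A_l$, the two values of $H_l/D_E$ differ by at most $C2^{l-j}$, by (B.12). Both are at most $Ce^{-d(E,E_l)}$, by Lemma B.2, and both are at least $1/2$ for $E=E_l$. By (B.3), $\log a_l$ changes by at most $C2^{l-j}$. The same bound holds for the change of $\pi$ in the $\ell_1$ norm with weights $1+d(E,E_l)$.

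Finally, $\Theta_E$ is 2-Lipschitz in $E$, and the shift changes it by at most $\|w\|_1/\sqrt{N_l}\le M\Lambda^{l-k}$. All these bounds are summable over $l$. □

Define the excess loss of $\theta\in\mathcal K$ by

$$\mathcal L(\theta)=\tfrac12\|y-\theta\|^2-\tfrac12\|y-\hat\theta\|^2\ \ge\ \tfrac12\|\theta-\hat\theta\|^2.$$

The vector $\hat\theta(y+w)$ minimizes $\mathcal L(\theta)-\langle w,\theta\rangle$ over $\mathcal K$. Call level $j$ *stable* if every $\theta\in\mathcal K$ with $\mathcal L(\theta)\le\eta H_j$ is $j$-close to $\hat\theta$. On $\mathcal G$, all such $\theta$ belong to $\mathcal N$.

**LEMMA B.6.** *If $\eta\le1/(4K)$, then*

$$\sum_{j\le J}e^{bj}\,\mathbb E[W_j;\ j\text{ regular but not stable}]\le CK\eta\bar Z.$$

**Proof:** Suppose that $j$ is regular but not stable. Let $\mathcal L^*\le\eta H_j$ be the least excess loss at which one of the inequalities (B.12) is an equality. Sublevel sets of $\mathcal L$ are compact and convex, so the minimum exists and every $\theta$ with $\mathcal L(\theta)\le\mathcal L^*$ is $j$-close.

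Let $k$ and $E$ index this equality, and let $\varsigma\in\{\pm1\}$ be the sign of the difference in it. Put

$$D^*=D_E(\hat\theta)\wedge2^iH_k+\varsigma2^{-i}H_k,\qquad\theta_t=\hat\theta(y+\varsigma tu_E),\qquad g(t)=\varsigma\big(D^*-D_E(\theta_t)\big).$$

Comparing $\theta_t$ with the vector that attains the equality gives

$$\mathcal L(\theta_t)+t\,g(t)\le\mathcal L^*.$$

Thus $\theta_t$ is $j$-close whenever $g(t)\ge0$. Also $g(0)\ge2^{-i}H_k$, whereas $g(t_i)\le2^{-i-1}H_k$ at the time $t_i=2^{i+1}\rho^{i-1}\eta\le1$.

For almost every $y$, we have $g'(t)=-\|Pu_E\|^2$ at almost every $t$, with $P$ evaluated at $y+\varsigma tu_E$. Consider the times at which $g$ decreases from $2^{-i}H_k$ to $2^{-i-1}H_k$. At these times $D_E(\theta_t)\le2^iH_k$, so $d(E,E_k)\le C+i$ by Lemma B.2. Lemma B.5 and regularity give the following bounds at the shifted data:

$$Q_E\ge c\,2^{-(p+2)i}\,\frac{\|Pu_E\|^2}{H_k},\qquad U_k\ge\frac{c\,W_j(y)}{Ki},\qquad|\langle\xi,u_E\rangle|\le CKi.$$

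Here $H_k$ still denotes its value at $y$. Let $F_{E,i}=U_kQ_E\,\mathbf 1\{\hat\theta\in\mathcal N,\ |\langle\xi,u_E\rangle|\le CKi\}$, regarded as a function of the data. Integration in $t$ yields

$$W_j(y)\le CKi\,2^{(p+3)i}\int_0^{t_i}F_{E,i}(y+\varsigma tu_E)\,dt.$$

The Gaussian likelihood ratio gives $\mathbb EF_{E,i}(y+\varsigma tu_E)\le e^{CKit_i}\,\mathbb EF_{E,i}(y)\le C\,\mathbb EF_{E,i}(y)$. Summing over $k$, $E$ and $\varsigma$, we obtain

$$\mathbb E[W_j;\ j\text{ regular but not stable}]\le CK\sum_{k\le j}i\,2^{(p+3)i}t_i\,q_k\le CK\eta\sum_{k\le j}4^{k-j}q_k.$$

Now apply Lemma B.4. □

### B.6. Making the fit affine

The next lemma is a version of the centred sections of Caffarelli (1992).

**LEMMA B.7.** *Let $f$ be convex and non-increasing, let $t>0$, and suppose that $F=\{\delta\le t\}$ is bounded. There is a function $0\le\psi\le3t$ such that $f+\psi$ is convex and non-increasing, the sets $\{\psi>u\}$ for $u\ge0$ are convex subsets of $4F$, and $\psi\ge t/2$ on $F/6$.*

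**Proof:** Put $\phi(v)=t+f(0)+\beta'v-f(v)$, where $\beta$ minimizes the coercive function $\beta\mapsto\int_{5F}\phi_+$. The first-order condition says that the convex set $S=\{\phi>0\}\cap5F$ has its centroid at the origin. For a planar convex set this implies $-S/2\subset\bar S$.

For $v\in S$, therefore, $\phi(\pm v/2)\ge0$. This gives $\delta(v/2)\le2t$, and so $v\in4F$. By convexity, $S$ is the whole set $\{\phi>0\}$. Since $0=\frac13v+\frac23(-v/2)$, concavity gives $\phi\le3t$.

For $v\in F$ we have $\phi(v)=2t-\delta(v)-\phi(-v)\ge-2t$, and hence $\phi(v/6)\ge t/2$. Finally, $\beta$ is a subgradient of $f$ at a maximizer of $\phi$, so $\beta\le0$. Take $\psi=\phi_+$. □

**LEMMA B.8.** *For large $K$, there is a constant $C_{K,\eta}$, independent of $\gamma$, such that*

$$\sum_{j\le J}e^{bj}\,\mathbb E[W_j;\ j\text{ regular and stable},\ H_j\ge n\tau]\le C_{K,\eta}\,\gamma\bar Z.$$

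**Proof:** Suppose that the event holds at level $j$, and let $E=E_j$. Then $\nu_E\le K+C\le2K$. For a small constant $\zeta\le1/4$, define

$$\lambda=24K+8,\qquad s=\frac{\eta}{101\lambda},\qquad w_E=-\lambda\sqrt{N_j}\,\mathcal J_{sE,\,\zeta/6},\qquad\theta'=\hat\theta(y+w_E).$$

By (B.1), $\langle w_E,\theta'\rangle\le0$, and so

$$\mathcal L(\theta')\le-\langle w_E,\hat\theta\rangle\le101\lambda sH_j=\eta H_j.$$

By stability, $\theta'$ is $j$-close to $\hat\theta$. Let $f$ be an interpolant of $\theta'$, with second difference $\delta$.

*The function $\delta$ vanishes on $\zeta sE$.* Suppose instead that $t=\max_{\zeta sE}\delta>0$. Closeness and (B.4) give $t\le H_j/(2\sqrt{N_j})$. Since $\tau\le H_j/n$, Lemma B.2 shows that $F=\{\delta\le t\}\subset C_1E$. Take $\psi$ from Lemma B.7.

The symmetric convex set $F$ contains $\zeta sE$ and shares a boundary point with it. In coordinates in which $E$ is the unit disc, $\psi$ is therefore supported in a strip of half-width $4\zeta s$. This strip contains at most a fraction $C\zeta$ of each outer cluster of $\mathcal J_{sE,\zeta/6}$, whereas $\psi\ge t/2$ on the inner cluster. For small $\zeta$,

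$$\langle w_E,\psi\rangle\ge\lambda t\sqrt{N_j}/4.$$

Integration over the level sets of $\psi$ gives $|\langle\xi,\psi\rangle|\le6Kt\sqrt{N_j}$. Lemma B.1 gives $|\langle\theta_0-\theta',\psi\rangle|\le ChN_jt\le t\sqrt{N_j}$. Together these imply $\langle y+w_E-\theta',\psi\rangle>0$. Since $\theta'+\psi\in\mathcal K$, this contradicts the optimality of $\theta'$.

*Counting the shifted data.* Choose $L=L(K,\eta)$ with $\kappa\Lambda^{-L}\le\zeta s$. By (B.4), $a_{j+L}(\theta')\le\sqrt n\,\tau$, while closeness gives $a_j(\theta')\ge cn\tau$. Thus $y+w_E$ belongs to

$$\mathcal B_j=\{\hat\theta\in\mathcal N,\ a_j>\sqrt n\,\tau\ge a_{j+L}\}.$$

By (B.2), $|\langle\xi,w_E\rangle|+\|w_E\|^2\le C_{K,\eta}$. With Lemma B.5, this shows that the Gaussian density and $W_j$ at $y$ are at most $C_{K,\eta}$ times their values at $y+w_E$. Moreover, $\pi_E(\theta')\ge c$, so any point of $\mathcal B_j$ arises from at most $C$ ellipses $E$. The $j$th expectation in the lemma is consequently at most $C_{K,\eta}\mathbb E[W_j;\mathcal B_j]$.

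Since $a_j$ decreases in $j$, each data vector belongs to at most $L$ of the sets $\mathcal B_j$. The second inequality in (B.7) completes the proof. □

### B.7. Completion of the proof

Choose $B$ so that $BJ\ge2\{C_2J+(A+2)\log n\}$ for large $n$. If $H_j<n\tau$, then $e^{bj}W_j\le e^{bJ}\tau^\gamma=1$. Adding this case to (B.11) and Lemmas B.6 and B.8, we obtain

$$Z\le J+1+\big(4/K+CK\eta+C_{K,\eta}\gamma\big)(BZ+J^2).$$

Choose $K$, then $\eta$, then $\gamma$, so that the first bracket is at most $1/(2B)$. Since $Z$ is finite, $Z\le5J^2$.

On the event of Lemma B.3, the inequality $a_J>n^{-A-1}$ implies $W_J\ge e^{-bJ/2}$. Markov's inequality therefore gives

$$\Pr\big(\hat\theta\notin\mathcal N\text{ or }a_J>n^{-A-1}\big)\le2/n+5J^2e^{-bJ/2}\le n^{-c_A} \tag{B.13}$$

for some $c_A>0$.

Fix an interpolant $f$ of $\hat\theta$ and a tangent plane $\ell_i$ at each $x_i$. Call $i$ *good* if the square contains an ellipse $x_i+E$ of area at least $n^{-199/200}$, centred at $x_i$, on which $f-\ell_i\le Cn^{-A-1}$. Apply (B.13) with $x_i$ as the origin, and use (B.4), (B.5) and $f-\ell_i\le\delta$. Allowing for the points near the boundary, the expected number of indices that are not good is at most $n^{1-c_A}+Cn^{1-1/500}$.

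If $i$ is good and $x_l\in x_i+E/2$, then

$$\ell_l(x_i)\ge2f(x_l)-f(2x_l-x_i)\ge f(x_i)-Cn^{-A-1}.$$

Select each index independently with probability $n^{-1/400}$. Each of the sets $x_i+E/2$ contains at least $cn^{1/200}$ design points. Hence some selection of at most $2n^{1-1/400}$ indices meets all of them.

Let $g$ be the maximum of the selected planes and the planes of the indices that are not good. Then $0\le\hat\theta_i-g(x_i)\le Cn^{-A-1}$ for every $i$. Undoing the scaling and the change of sign gives (3.1) for large $n$. The designs excluded in Section B.1 contribute at most 1 to $\mathbb Ek_A$, because $k_A\le n$. This proves Theorem 3.1. □
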